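# Which Regular Languages Can Overparametrized RNNs Learn?

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparametrized recurrent neural networks (RNNs) are known to learn smooth functions of a sequence. Panigrahi and Goyal asked which regular languages this guarantee covers efficiently. We answer their question up to quasi-polynomial factors, for all regular languages. We also answer it for the ReLU RNN itself in the kernel regime, where the answer turns out to be different. The cost of learning is quasi-polynomial, stretched exponential or exponential in the input length, and three patterns in the minimal automaton decide which. The lower bounds hold for every scaling of the inputs. A four-state example shows that "quasi-polynomial" cannot be replaced by "polynomial". The main step is a construction of polynomials of polylogarithmic degree that track the state of any aperiodic reversible automaton.

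## 1 Introduction

An RNN reads a sequence one token at a time and updates a hidden state, much as a finite automaton does. Regular languages are therefore a natural test of what RNNs can do. Suitable weights can simulate any automaton. The harder question is which automata are found by stochastic gradient descent (SGD) from a random initialization.

Much of the rigorous work on this question concerns wide networks whose weights stay near their initial values. In this *kernel regime*, [1] proved that the training loss converges, and [2] proved that RNNs learn sums of functions of single tokens. Panigrahi and Goyal [3] showed that the hidden state linearly encodes the whole input. They deduced that RNNs learn one-hidden-layer networks of the entire sequence. Wang et al. [4] treated functions of a few tokens with an input scale that does not depend on the target, and [5] computed the limiting kernel.

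These learning guarantees are sufficient conditions, stated in terms of Taylor coefficients. They do not tell us whether a given automaton is learnable. Several examples are worked out in [3], where the general case is posed as an open problem. Our answer, stated informally, is the following.

> In the kernel regime, an RNN learns a regular language in quasi-polynomial time under every distribution if and only if the minimal automaton has no modular counter, no flip-flop, and no write-once latch that is reached by exponentially many words. For every other regular language it needs time $\exp(L^{\Omega(1)})$ on inputs of length $L$.

For the concept class of [3], the same statement holds with *all* latches forbidden. So the RNN is strictly stronger than that concept class, and its advantage lies at the beginning of the input. It learns "the first non-blank letter is $a$" in polynomial time, but needs stretched-exponential time for "the last non-blank letter is $a$". PARITY is exponentially hard for both, contrary to what is suggested in [3].

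The closest earlier classification is the trichotomy of Aaronson, Grier and Schaeffer [6] for quantum query complexity and approximate degree. We use it for one upper bound. In that theorem every language that is not trivial has degree $\Omega(\sqrt L)$, so it does not see our main dividing line. Yang et al. [7] characterize the regular languages in the counting logic C-RASP, which models transformers. For them a one-sided analogue of our algebraic condition is necessary but not sufficient. Kontorovich, Cortes and Mohri [8] showed that piecewise testable languages are linearly separable by a subsequence kernel. Our lower bounds build on those of Minsky and Papert [9] for parity and of Beigel [10] for ODD-MAX-BIT. The main new point is a converse: among regular languages, these two functions are the only obstructions to perceptrons of polylogarithmic degree and quasi-polynomial weight.

## 2 Preliminaries

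Fix a regular language $\Lambda\subseteq\Sigma^*$. Let $\chi(x)=1$ for $x\in\Lambda$ and $\chi(x)=-1$ otherwise. Constants may depend on $\Lambda$, but not on the length $L$ or on the input scale $\epsilon$ introduced below. We take $L$ to be large. The notation $\tilde O$ hides powers of $\log L$.

A *monomial* on $\Sigma^n$ is an indicator $\mathbb I[x_S=v]$, where $S\subseteq[n]$. Its degree is $|S|$. A *polynomial* $f$ is a real linear combination of monomials, and its *weight* $\mathrm{wt}(f)$ is the sum of the absolute values of its coefficients. Put
$$\mathrm{cost}(f)=\max\{\deg f,\ \log_2\mathrm{wt}(f)\}.$$
Cost is subadditive under products. A sum of $N$ polynomials costs at most $\log_2N$ more than its most expensive term.

We say that $f$ *separates* a $\pm1$-valued function $\chi$ if $\chi f\ge1$ everywhere. Let $\mathsf P(L)$ be the least cost of a polynomial that separates $\chi$ on $\Sigma^L$.

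## 3 Problem Formulation

### 3.1 RNNs

We use the network and input format of [3]. A letter $a$ is encoded by the unit vector $\bar a=(\frac{\sqrt3}{2}\mathbf e_a,\frac12)$. A word $x\in\Sigma^L$ becomes the sequence
$$\mathbf x^{(0)}=\mathbf x^{(L+1)}=(\mathbf 0,1),\qquad \mathbf x^{(t)}=(\epsilon\bar x_t,0)\quad(1\le t\le L).$$
The scale $\epsilon>0$ may depend on $L$. The hidden states are $\mathbf h^{(-1)}=0$ and
$$\mathbf h^{(t)}=\mathsf{ReLU}(\mathbf W\mathbf h^{(t-1)}+\mathbf A\mathbf x^{(t)})\in\mathbb R^m,$$
and the output is $\mathbf B\mathbf h^{(L+1)}$. At initialization the entries of $\mathbf W,\mathbf A$ are independent $N(0,2/m)$, and $\mathbf B$ is an independent Gaussian vector.

As $m\to\infty$, training is governed by a kernel [5, Theorem 1]. To write it down, let
$$\kappa(u)=\tfrac1\pi\big(\sqrt{1-u^2}+(\pi-\arccos u)u\big),\qquad \nu_t=\textstyle\sum_{i\le t}\|\mathbf x^{(i)}\|^2 .$$
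For words $x,y$ put $z_t=\mathbb I[x_t=y_t]$, $u_0=1$, and
$$\nu_tu_t=\nu_{t-1}\kappa(u_{t-1})+\epsilon^2\,\frac{1+3z_t}{4}\quad(1\le t\le L),\qquad \nu_{L+1}u_{L+1}=\nu_L\kappa(u_L)+1. \tag{1}$$
Normalized to have unit diagonal, the kernels for training $\mathbf B$ and for training $(\mathbf W,\mathbf A)$ are
$$K^{\rm out}=\kappa(u_{L+1}),\qquad K^{\rm hid}=\frac{\sum_{t=0}^{L+1}\nu_tu_t\prod_{j=t}^{L+1}\kappa'(u_j)}{\sum_{t=0}^{L+1}\nu_t}.$$
Throughout, $K$ is any convex combination of the two, and $\|\cdot\|_K$ is its Hilbert space norm.

### 3.2 Concept Class

Our targets are regular languages. We sort them by patterns in the minimal deterministic automaton. Call a state *dense* if it is reachable from a state that has two distinct loops of equal length.

**Definition 3.1.** In each pattern below, the named words are nonempty and have the same length, and the named states are distinct.

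- A *counter* consists of states $p_0,\dots,p_{k-1}$ with $k\ge2$, a word $\mathtt h$ that fixes each of them, and a word $\mathtt g$ that permutes them cyclically.
- A *flip-flop* consists of states $p,p'$ and words $\mathtt h,\mathtt r,\mathtt s$. The word $\mathtt h$ fixes both states, $\mathtt r$ sends both to $p$, and $\mathtt s$ sends both to $p'$.
- A *latch* consists of states $q,p,p'$ and words $\mathtt h,\mathtt r,\mathtt s$ with $q\mathtt h=q$, $q\mathtt r=p$ and $q\mathtt s=p'$, where all three words fix $p$ and $p'$. The latch is *dense* if $q$ is dense.

The presence of each pattern is decidable, because the triples of maps induced by words of equal length form a finite computable set.

### 3.3 Objective Function and the Learning Algorithm

Examples come from an arbitrary distribution $\mathcal D$ on $\Sigma^L$. The objective is the hinge loss $\mathbb E_{\mathcal D}(1-\chi f)_+$. SGD starts at $f=0$. On a fresh example $x$ with $\chi(x)f(x)<1$, it adds $\eta\chi(x)K(x,\cdot)$ to $f$.

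The cost of learning is governed by
$$\mathsf N_\epsilon(L)=\min\{\|f\|_K: f\text{ separates }\chi\text{ on }\Sigma^L\}.$$
By the usual duality for margins,
$$\mathsf N_\epsilon^{-2}=\min_{\mathcal D}\ \mathbb E_{x,y\sim\mathcal D}\,\chi(x)\chi(y)K(x,y). \tag{2}$$

**Proposition 3.2.**

1. For every $\mathcal D$ and $\delta\in(0,1)$, SGD with $\eta=\delta$ has expected average loss at most $\delta$ over $T\ge\mathsf N_\epsilon^2/\delta^2$ steps.
2. For some $\mathcal D$, every $f$ has loss at least $1-\|f\|_K/\mathsf N_\epsilon$. So SGD with $\eta\le1$ needs $\mathsf N_\epsilon/2$ steps to reach loss $1/2$.
3. For $K=K^{\rm out}$, part 1 holds up to constant factors for the finite RNN with $\mathbf B$ trained from zero. It suffices that $m\ge\mathrm{poly}(L,\mathsf N_\epsilon)$, and the initialization succeeds with probability at least $1-2^{-L}$.

### 3.4 A trichotomy for RNNs

**Theorem 3.3 (Main).** Every regular language falls into exactly one row of the table. The upper bounds hold at $\epsilon=L^{-3/2}$. The lower bounds hold for every $\epsilon>0$ and all large $L$ in some arithmetic progression.

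| | Minimal automaton | $\log\mathsf N_\epsilon$ is at most | $\log\mathsf N_\epsilon$ is at least |
|---|---|---|---|
| (a) | no counter, flip-flop or dense latch | $(\log L)^{O(1)}$ | |
| (b) | no counter, but a flip-flop or a dense latch | $\tilde O(\sqrt L)$ | $\Omega(L^{1/9})$ |
| (c) | a counter | $O(L\log L)$ | $\Omega(L)$ |

The restriction to a progression is necessary, since a language may have no words of odd length. Row (a) also cannot be made polynomial.

**Theorem 3.4.** Let $\Lambda_3\subseteq\{a,b,c\}^*$ consist of the words that lie in $(aab\mid abb)^*$ once every $c$ is erased. Then $\Lambda_3$ is in row (a). It satisfies $\mathsf N_\epsilon\le L^{O(\log L)}$ at $\epsilon=L^{-3/2}$, and $\mathsf N_\epsilon\ge L^{\Omega(\log L/\log\log L)}$ for every $\epsilon$.

## 4 Proof Sketch

The proof has four steps. Complete arguments are in the appendix.

1. *Tracking a reversible automaton.* Suppose that letters act as partial injections and that no word induces a nontrivial cycle. We want a polynomial that outputs the final state whenever the run is defined. Multiplying the transition matrices of the two halves of the word would double the degree at each level. Instead, suppose we can already handle words that are readable from more than $r$ states. We show that the extra information needed for $r$ states obeys recursions that are *affine* in the new quantities. Such a recursion increases the degree only additively at each of the $\log L$ levels.

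2. *From tracking to recognition.* A run may leave a strongly connected component, and finding the first exit is itself an ODD-MAX-BIT problem. We avoid that search. If a word has many disjoint factors that are as restrictive as the whole word, tracking already determines its effect. Otherwise it splits into $O(\log L)$ simpler pieces. This yields certificates with only polylogarithmically many priority levels, and one polynomial can select the best certificate.

3. *What the RNN represents.* At $\epsilon=L^{-3/2}$, monomials of degree $k$ have norm $L^{O(k+1)}$. Since $\kappa$ has slowly decaying Taylor coefficients, the indicator of any fixed *prefix* also has polynomial norm. This handles latches that are not dense.

4. *What it does not represent.* Before a dense state we can insert random loops. After averaging over them, the kernel acts on a short window almost as a low-degree polynomial kernel, whatever the value of $\epsilon$. Beigel's argument then applies inside the window.

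Steps 1 and 2 are the main contribution.

## 5 On concept classes

The concept class of [3] consists of the functions
$$F(x)=\sum_{i\le p}b_i\Phi_i(\langle\mathbf w_i,\bar x\rangle),\qquad |b_i|\le1,\quad\|\mathbf w_i\|=1,$$
where $\bar x$ is the concatenation of the encoded letters. Up to a constant factor, the complexity of $\Phi(z)=\sum_jc_jz^j$ is $\sum_j(j+1)^{1.75}\rho^j|c_j|$. The main theorem of [3] evaluates this at a radius $\rho$ of order $1/\epsilon$, with $L\le\rho\le L^{O(1)}$. Fix such a $\rho$. Let $\mathsf C(L)$ be the infimum, over all $F$ that separate $\chi$, of $p$ times the largest complexity of a $\Phi_i$.

**Theorem 5.1.** We have $\Omega(\mathsf P)\le\log\mathsf C\le O((1+\mathsf P)\log L)$. Moreover:

- If there is no counter, flip-flop or latch, then $\mathsf P\le(\log L)^{O(1)}$.
- If there is no counter, but there is a flip-flop or a latch, then $\Omega(L^{1/3})\le\mathsf P\le\tilde O(\sqrt L)$.
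- If there is a counter, then $\Omega(L)\le\mathsf P\le O(L)$.

The lower bounds on $\mathsf P$ hold along an arithmetic progression.

For example, $c^*a\{a,b,c\}^*$ has a latch that is not dense. It is a disjoint union of $L$ prefix conditions, so the RNN learns it in polynomial time (Lemma C.1). For the concept class it is stretched-exponentially expensive. Its mirror image has a flip-flop and is hard for both.

Among the benchmarks in [3], Tomita 1, 2, 4, 7 and the bounded-depth Dyck languages have none of the patterns. Tomita 3 has a flip-flop, given by $\mathtt h=000000$, $\mathtt r=110000$ and $\mathtt s=110100$. Tomita 5, Tomita 6 and PARITY have counters.

In [3], PARITY is described as having small complexity because one cosine neuron computes it. However, the complexity of the cosine at radius $\rho\ge L$ is exponential. Theorem 5.1 shows that every other representation is exponential too.

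## 6 Limitations and Conclusions

We have classified the regular languages by the cost of learning them with an overparametrized ReLU RNN. The classification has three limitations.

1. It concerns the kernel regime at a fixed length. The lower bounds are on the norm, and hence on the number of SGD steps needed for small hinge loss. Polynomial-time guarantees of this kind for counters or flip-flops must come from a different regime or initialization.
2. We give an explicit width only when the output layer is trained. For the hidden weights we work with the infinite-width kernel.
3. We do not determine which languages in row (a) have polynomial cost, and the exponents in row (b) do not match.

---

# Appendix

Appendix A proves the tracking theorem, and Appendix B turns it into separating polynomials. Appendix C proves the upper bounds, Proposition 3.2 and the comparison of $\mathsf C$ with $\mathsf P$. Appendix D proves the lower bounds. Appendix E treats $\Lambda_3$.

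## A Tracking reversible automata

We view a partial injection of a finite set $Q$ as a set of pairs, and compose from left to right. Let $\mathcal P$ be a monoid of partial injections with two properties:

- $\mathcal P$ is closed under taking subsets.
- Any member of $\mathcal P$ that permutes its own domain is the identity on that domain.

Let $\mathcal A$ be a finite alphabet, and let $w\mapsto[w]$ be a morphism $\mathcal A^*\to\mathcal P$.

**Theorem A.1.** For every $n$ there are polynomials $U_\alpha$ ($\alpha\in\mathcal P$) on $\mathcal A^n$, of cost polylogarithmic in $n$, such that $\sum_\alpha U_\alpha=1$ and $U_\alpha(w)=0$ unless $[w]\subseteq\alpha$.

That halving can give logarithmic degree is reminiscent of the Nullstellensatz bound for the induction principle [11].

### A.1 Cascades and splittings

A *cascade* consists of the following data.

- A real polynomial ring $R$ in finitely many variables, which are divided into layers $1,\dots,h$.
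- An algebra homomorphism $\Delta:R\to R\otimes R$. For $z$ in layer $j$, the polynomial $\Delta z$ involves only the two copies of layers $1,\dots,j$. It has total degree at most one in the two copies of layer $j$.
- An algebra homomorphism $\mathrm{ev}_a:R\to\mathbb R$ for each letter $a$.

For $|w|\ge2$, write $w=w'w''$ with $|w'|=\lceil|w|/2\rceil$, and set $\mathrm{ev}_w=(\mathrm{ev}_{w'}\otimes\mathrm{ev}_{w''})\Delta$.

Consider the polynomials $w\mapsto\mathrm{ev}_w(z)$ for variables $z$ in layers at most $j$ and lengths at most $2^i$. Let $d_j(i)$ bound their degree and $\omega_j(i)$ their cost, with $d_0=\omega_0=0$. Then
$$d_j(i)\le d_j(i-1)+O(d_{j-1}(i-1)),\qquad \omega_j(i)\le\omega_j(i-1)+O(1+\omega_{j-1}(i-1)).$$
Hence, for fixed $f\in R$ and $h\ge1$,
$$w\mapsto\mathrm{ev}_w(f)\ \text{ has degree } O(\log^{h-1}n)\text{ and cost }O(\log^hn). \tag{3}$$

For $r\ge1$, let $\mathcal P_r=\{\alpha\in\mathcal P:|\alpha|\ge r\}\cup\{\emptyset\}$. An *$r$-splitting* of a cascade is a vector space decomposition $R=\bigoplus_{\alpha\in\mathcal P_r}R_\alpha$ with these properties:

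- **(S1)** For each $\alpha\in\mathcal P_r$, the space $\bigoplus_{\gamma\subseteq\alpha}R_\gamma$ is an ideal.
- **(S2)** If $|\alpha\beta|\ge r$ and $\alpha\beta\not\subseteq\gamma$, then $\Delta R_\gamma$ has no component in $R_\alpha\otimes R_\beta$.
- **(S3)** If $a$ is a letter with $|[a]|\ge r$ and $[a]\not\subseteq\gamma$, then $\mathrm{ev}_aR_\gamma=0$.

For a $1$-splitting, (S2), (S3) and induction on $|w|$ show that $\mathrm{ev}_wR_\gamma=0$ unless $[w]\subseteq\gamma$. By (3), the components of $1\in R$ then prove Theorem A.1.

The trivial cascade $R=R_\emptyset=\mathbb R$ has a $(|Q|+1)$-splitting. So it remains to prove the next lemma.

**Lemma A.2.** Let $r\ge1$. A cascade with an $(r+1)$-splitting extends, by adding layers, to a cascade with an $r$-splitting.

### A.2 Proof of Lemma A.2

Until Step 4, the indices $\alpha,\beta,\gamma$ range over $\mathcal P_{r+1}$.

An *arrow* is a member $s\in\mathcal P$ of size exactly $r$. We write $s:X\to Y$ to show its domain and range. Arrows are *parallel* if they have the same domain and the same range. A pair $(t,t')$ is *composable* if the range of $t$ is the domain of $t'$. The *arrows of* $\alpha$ are the arrows contained in $\alpha$. They have distinct domains and distinct ranges.

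Let $V_\alpha$ be the space of real functions on arrows that are constant on the arrows of $\alpha$. Put
$$E=\bigoplus_\alpha R_\alpha\otimes V_\alpha .$$
An element of $E$ is a family $c=(c_s)$ of elements of $R$, indexed by arrows.

By (S1), $R_\alpha R_\beta\subseteq\bigoplus_{\gamma\subseteq\alpha\cap\beta}R_\gamma$, and $V_\alpha V_\beta\subseteq V_\gamma$ for such $\gamma$. So $E$ is an algebra. It contains $R$ as the constant families. By Hilbert's basis theorem, every $R$-submodule of $E$ is finitely generated.

We use the following observation twice.

> $(*)$ For $c\in E$, the component of $\Delta c_s$ in $R_\alpha\otimes R_\beta$ is the same for all arrows $s$ of $\alpha\beta$.

If $|\alpha\beta|\le r$, there is at most one such arrow. Otherwise, by (S2), only the components of $c_s$ in $R_\gamma$ with $\gamma\supseteq\alpha\beta$ contribute, and these do not depend on $s$.

Call a subalgebra $E'\subseteq E$ *covered* if we can add layers to $(R,\Delta)$ to get a ring $R'$ with a surjective $R$-algebra homomorphism $\pi=(\pi_s):R'\to E'$ such that
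$$(\pi_t\otimes\pi_{t'})\Delta=\Delta\pi_{tt'}\quad\text{for all composable }(t,t'). \tag{4}$$
The algebra $R$ is covered. We enlarge it by the following rule.

> **Extension rule.** Let $E'$ be covered and let $\mathcal M\subseteq E$ be an $R$-submodule. Suppose that for each $c\in\mathcal M$ there is $\Gamma\in\mathcal M\otimes E'+E'\otimes\mathcal M$ with $\Gamma_{t,t'}=\Delta c_{tt'}$ for all composable pairs. Then the algebra generated by $E'$ and $\mathcal M$ is covered.

To see this, add a layer with one variable for each member $c$ of a finite generating set of $\mathcal M$. Let $\pi$ send that variable to $c$. Let $\Delta$ send it to a lift of $\Gamma$ that is linear in the new variables. Then (4) holds on all variables, and hence everywhere.

**Step 1: differences of potentials.** Let $\mathcal M$ consist of the families in $E$ of the form $c_s=\psi_Y-\phi_X$ for $s:X\to Y$, where $\phi_X,\psi_Y\in R$. We verify the rule with $E'=R$.

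Fix $\alpha,\beta$. Let $\phi'_X$ and $\psi'_Z$ be the components of $\Delta\phi_X$ and $\Delta\psi_Z$ in $R_\alpha\otimes R_\beta$. Let $c_0$ be the common value in $(*)$, or $0$ if $\alpha\beta$ has no arrows. Choose $\theta_Y\in R_\alpha\otimes R_\beta$ so that
$$\theta_Y=\phi'_X\ \text{ for each arrow }X\to Y\text{ of }\alpha,\qquad \theta_Y=\psi'_Z-c_0\ \text{ for each arrow }Y\to Z\text{ of }\beta .$$
Each $Y$ receives at most one requirement of each kind, and the two agree by $(*)$. For $t:X\to Y$ and $t':Y'\to Z$, set
$$\Gamma^{\alpha\beta}_{t,t'}=(\theta_Y-\phi'_X)+(\psi'_Z-\theta_{Y'}).$$
The first bracket vanishes on the arrows of $\alpha$, so it lies in $\mathcal M\otimes R$. The second is constant on the arrows of $\beta$, so it lies in $R\otimes\mathcal M$. On composable pairs the $\theta$ terms cancel. Summing over $\alpha,\beta$ gives the required $\Gamma$.

So the algebra $F$ generated by $R$ and $\mathcal M$ is covered.

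**Step 2: $F$ equals the algebra $E_0$ of families in $E$ that agree on parallel arrows.** Clearly $F\subseteq E_0$.

For a pair $\tau=(X,Y)$, let $\mathbb I_\tau$ be the indicator of the arrows $X\to Y$. Say that $\tau$ *belongs to* $\alpha$ if $\alpha$ has an arrow $X\to Y$. The space $E_0$ is spanned by $R$ and the families $f\mathbb I_\tau$ with $f\in R_\beta$ and $\tau$ not belonging to $\beta$. We show that these lie in $F$. Write $1=\sum_\alpha\iota_\alpha$ with $\iota_\alpha\in R_\alpha$.

Fix $\alpha$. Choose real numbers $\phi_X,\psi_Y$ generically, subject to $\psi_Y=\phi_X$ whenever $(X,Y)$ belongs to $\alpha$. The function $\xi(X,Y)=\psi_Y-\phi_X$ vanishes on the pairs that belong to $\alpha$. These pairs form a matching, so $\xi$ takes distinct nonzero values on all other pairs. We have $\iota_\alpha\xi\in\mathcal M$. Lagrange interpolation in $\xi$ therefore gives, for a large integer $J$,
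$$\iota_\alpha^J\,\mathbb I_\tau\in F\quad\text{whenever $\tau$ does not belong to }\alpha. \tag{5}$$

Now let $f\in R_\beta$, and let $\tau=(X,Y)$ not belong to $\beta$. We claim that $\iota_\alpha^Jf\,\mathbb I_\tau\in F$ for every $\alpha$. By (5) we may assume that $\tau$ belongs to $\alpha$. Then no $\gamma\subseteq\alpha\cap\beta$ has an arrow with domain $X$. By (S1), it follows that
$$\iota_\alpha^Jf\sum_{Y'}\mathbb I_{(X,Y')}\in\mathcal M .$$
The terms with $Y'\ne Y$ lie in $F$ by (5), which proves the claim. The elements $\iota_\alpha^J$ generate the unit ideal of $R$, so $f\mathbb I_\tau\in F$.

**Step 3: separating parallel arrows.** The arrows form a directed graph on the $r$-subsets of $Q$. Inside a strongly connected component, parallel arrows are equal, because composing either with a return arrow gives the identity.

Number the components in topological order. For $i<i'$, the arrows from component $i$ to component $i'$ form a *bundle*. List the bundles as $B_1,B_2,\dots$ in nondecreasing order of $i'-i$.

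Write $s\sim_js'$ if $s=s'$, or if $s,s'$ are parallel and lie outside $B_1\cup\dots\cup B_j$. This relation respects composition. Indeed, if a product lies in $B_1\cup\dots\cup B_j$, then each factor lies either in that union or inside a component.

Let $E_j$ be the algebra of families in $E$ that are constant on $\sim_j$-classes. The last $E_j$ is $E$. We verify the extension rule for $E'=E_{j-1}$ and $\mathcal M=E_j$.

Fix $c\in E_j$ and $\alpha,\beta$. Write $t_1\approx_\alpha t_2$ if $t_1\sim_jt_2$, or if each of them is $\sim_j$-equivalent to an arrow of $\alpha$. Take composable pairs $(t_1,t_1')$ and $(t_2,t_2')$ with $t_1\approx_\alpha t_2$ and $t_1'\approx_\beta t_2'$. There are two cases.

- If the middle sets of the two pairs agree, then $t_1\sim_jt_2$ and $t_1'\sim_jt_2'$. So $c_{t_1t_1'}=c_{t_2t_2'}$.
- If the middle sets differ, both products are $\sim_j$-equivalent to arrows of $\alpha\beta$, and $(*)$ applies.

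Thus the $(\alpha,\beta)$-component of $\Delta c_{tt'}$ depends only on the $\approx_\alpha$-class of $t$ and the $\approx_\beta$-class of $t'$. Extend it by zero to the remaining pairs of classes, and sum over $\alpha,\beta$. This gives $\Gamma\in E_j\otimes E_j$ with $\Gamma_{t,t'}=\Delta c_{tt'}$ on composable pairs.

Let $H$ consist of the families in $E_j$ supported on $B_j$. Then $E_j=E_{j-1}+H$. Indeed, in the component $R_\alpha$, overwrite the values on $B_j$ by the common value on the arrows of $\alpha$ (by $0$ if $\alpha=\emptyset$). The result lies in $E_{j-1}$.

No two arrows of $B_j$ are composable, so we may discard the $H\otimes H$ part of $\Gamma$. The rule now applies. Hence $E$ is covered, say by $\pi:R'\to E$.

**Step 4: the new splitting.** For $|\alpha|>r$, and for each arrow $s$, put
$$E^\alpha=R_\alpha\otimes\mathbb I_{\{\text{arrows of }\alpha\}},\qquad E^s=\bigoplus_{\gamma\in\mathcal P_{r+1},\ \gamma\not\supseteq s}R_\gamma\otimes\mathbb I_{\{s\}} .$$
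Then $E$ is the direct sum of the spaces $E^\alpha$ over nonempty $\alpha\in\mathcal P_r$. Let $R'_\alpha$ be a linear lift of $E^\alpha$, and let $R'_\emptyset=\ker\pi$.

Evaluation at an arrow $s$ kills $E^\alpha$ for $\alpha\not\supseteq s$. It maps $\bigoplus_{\alpha\supseteq s}E^\alpha$ bijectively onto $R$. Therefore
$$\ker\pi_s=\bigoplus_{\alpha\not\supseteq s}R'_\alpha . \tag{6}$$
We check the three properties, using that a partial injection of size at least $r$ is the union of its arrows.

*(S1).* By (6), $\bigoplus_{\gamma\subseteq\alpha}R'_\gamma=\bigcap_{s\not\subseteq\alpha}\ker\pi_s$, which is an ideal.

*(S2).* Choose an arrow $s\subseteq\alpha\beta$ with $s\not\subseteq\gamma$. Write $s=tt'$ with arrows $t\subseteq\alpha$ and $t'\subseteq\beta$. By (4) and (6),
$$\Delta R'_\gamma\subseteq\ker(\pi_t\otimes\pi_{t'})=\ker\pi_t\otimes R'+R'\otimes\ker\pi_{t'} .$$
By (6) again, this space has no component in $R'_\alpha\otimes R'_\beta$.

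*(S3).* If $|[a]|<r$, extend $\mathrm{ev}_a$ by sending the new variables to $0$. Otherwise extend it as $\mathrm{ev}_a\circ\pi_s$ for an arrow $s\subseteq[a]$. This does not depend on $s$: either $s=[a]$, or the old (S3) shows that only components $R_\gamma$ with $\gamma\supseteq[a]$ contribute. Given $[a]\not\subseteq\gamma$, choose $s\not\subseteq\gamma$ and apply (6). ∎

### A.3 Zero tests

**Corollary A.3.** For each $\alpha\in\mathcal P$ there is a polynomial of polylogarithmic cost that is at least $1$ if $[w]\subseteq\alpha$ and is $0$ otherwise.

*Proof.* Let $T_{pq}=\sum_{\beta\ni(p,q)}U_\beta$, and let $T_{pq}=\mathbb I[p=q]$ on the empty word. If $[w]$ is defined at $p$, then $T_{pq}(w)=\mathbb I[(p,q)\in[w]]$. Put
$$G_{pq}(w)=(1-T_{pq}(w))^2+\sum_{i}\sum_{p'}T_{pp'}(w_{<i})^2\,\mathbb I\big[[w_i]\text{ is undefined at }p'\big].$$
If $(p,q)\in[w]$, every term vanishes. Otherwise the run from $p$ either ends elsewhere or fails at a first position, and some term equals $1$. Take $\prod_{(p,q)\notin\alpha}G_{pq}$. ∎

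## B From tracking to recognition

### B.1 Aperiodic block groups

A finite monoid $M$ is an *aperiodic block group* (see [12]) if the following hold.

- **(B1)** $x^n=x^{n+1}$ for all $x\in M$ and all large $n$.
- **(B2)** Idempotents $i,j$ with $ij=j$ and $ji=i$ are equal.
- **(B3)** Idempotents $i,j$ with $ij=i$ and $ji=j$ are equal.

For $x\in M$, put $[x]=\{(p,px):p\in M,\ pxM=pM\}$. Then $[xy]=[x][y]$. We call $|[x]|$ the *rank* of $x$. An element $x$ is *regular* if $x\in xMx$. We write $x^\omega$ for the idempotent power of $x$. The first two parts of the next lemma are standard.

**Lemma B.1.** Let $M$ be an aperiodic block group and let $k=|M|+1$.

1. Each $[x]$ is injective, and the subsets of the maps $[x]$ form a monoid $\mathcal P$ as in Appendix A.
2. Regular elements $x,x'$ with $[x]=[x']$ are equal.
3. If $x=z_1\cdots z_k$ and every $z_i$ has the same rank as $x$, then $x$ is regular.

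*Proof.* (1) Suppose that $[x]$ sends $p$ and $p'$ to the same point. Choose $y,y'$ with $pxy=p$ and $pxy'=p'$. Right multiplication by $f=(xy)^\omega$ sends both $p$ and $p'$ to $p$. Right multiplication by $g=(xy')^\omega$ sends both to $p'$. The idempotents $i=(fg)^\omega$ and $j=if$ satisfy $ij=j$ and $ji=i$. Hence $p'=pi=pj=p$. The condition on permutations follows from (B1).

(2) Choose $y$ with $xyx=x$ and $yxy=y$. The pairs $(xy,x)$ and $(y,yx)$ lie in $[x]=[x']$. So $xyx'=x$ and $yx'=yx$. In particular $x\in Mx'$. By symmetry $x'\in Mx$, which gives $x'yx=x'$. The elements $i=xy$ and $j=x'y$ are idempotents with $ij=i$ and $ji=j$. Hence $x'=jx=ix=x$.

(3) Two prefixes agree, say $p=z_1\cdots z_i=z_1\cdots z_j$ with $i<j$. Put $z=z_{i+1}\cdots z_j$. Then $(p,p)\in[z]$, and $z$ has the same rank as $x$. Distinct pairs of $[x]$ pass through distinct pairs of $[z]$, so some pair passes through $(p,p)$. That pair ends at $pz_{j+1}\cdots z_k=x$. Thus $p_0x=x$ for some $p_0\in xM$. ∎

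**Theorem B.2.** Let $M$ be an aperiodic block group. Every $\pm1$-valued function of the product $w_1\cdots w_n$ is separated on $M^n$ at polylogarithmic cost.

*Proof.* Repeatedly halve $[n]$ to get a binary tree of intervals. For a word $w$ and a node $I$, the *core* consists of $I$ and all its descendants $J$ such that $w_J$ has the same rank as $w_I$. Rank can only increase on passing to a factor, so the core is a subtree rooted at $I$.

Call $(w,I)$ *rich* if its core has at least $k=|M|+1$ leaves. In that case $w_I$ splits into $k$ consecutive factors, each containing a leaf. By Lemma B.1(3), the product of $w_I$ is then regular.

If $(w,I)$ is not rich, its *pieces* are the children of core nodes that are not themselves in the core. They have strictly larger rank. The pieces and the single positions in the core partition $I$. With $b=2k(\lceil\log_2n\rceil+1)$, there are fewer than $b/2$ core nodes and fewer than $b$ pieces.

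Let $c=|M|-|[w_I]|$. We define a *score* of $(w,I)$ and a *certificate*, which is a list of conditions on an unknown word $x$.

- In the rich case the score is $b^{2c+1}$. The conditions are $[x_J]\subseteq[w_J]$ for $J=I$ and for $k$ leaves $J$ of the core.
- Otherwise the score is $b^{2c}\cdot|\text{core}|$ plus the scores of the pieces. The conditions are $[x_J]\subseteq[w_J]$ for all core nodes, $x_J=w_J$ for single positions in the core, and the certificates of the pieces.

By induction on $c$, the pieces contribute less than $b^{2c}$ in total, and the score lies in $[b^{2c},b^{2c+1}]$. So scores are compared first by $c$, then by richness, then by the size of the core, and last by the scores of the pieces.

*Claim.* If $x$ satisfies the certificate of $(w,I)$, then the score of $(x,I)$ is at least that of $(w,I)$. If the scores are equal, then $x_I$ and $w_I$ have the same product.

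We prove this by induction on $c$. If $[x_I]\subsetneq[w_I]$, then $x$ has the larger score. So assume $[x_I]=[w_I]$. Each core node named in the certificate then lies in the core of $(x,I)$.

If $(w,I)$ is rich, so is $(x,I)$. The scores agree, and the products agree by Lemma B.1(2). If $(w,I)$ is not rich and the core of $x$ is strictly larger, then $x$ has the larger score. If the two cores coincide, apply the induction hypothesis to the pieces. This proves the claim.

We finish with the priority-weighting idea of [13]. At the root, scores and certificate lengths are polylogarithmic. So there are only quasi-polynomially many distinct triples (certificate $D$, score $\sigma$, label $y$). By Corollary A.3, each $D$ has a polynomial $O_D$ of polylogarithmic cost that is at least $1$ when $D$ holds and is $0$ otherwise. Summing over the triples, put
$$f=\sum y\,Z^{\sigma}O_D,\qquad Z=2+2\sum\mathrm{wt}(O_D).$$
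This has polylogarithmic cost.

Let $x$ have score $\sigma$. Its own triple contributes at least $Z^\sigma$ with the correct sign. By the claim, every nonzero term with the wrong sign has a smaller score. Together those terms contribute at most $Z^\sigma/2$. So $f$ separates the labels. ∎

### B.2 Automata

The next reduction uses two standard devices: the stable semigroup [14] and the category of idempotents [15].

**Corollary B.3.** Let $Q'$ be a set of states that is closed under transitions and contains no counter, flip-flop or latch. For $q\in Q'$, every $\pm1$-valued function of $qw$ is separated on $\Sigma^n$ at polylogarithmic cost.

*Proof.* Choose $\ell\ge1$ so that the set $\mathcal S$ of maps of $Q'$ induced by $\Sigma^\ell$ satisfies $\mathcal S^2=\mathcal S$. This is possible because sets of maps form a finite semigroup.

For each idempotent $e\in\mathcal S$, the monoid $e\mathcal Se$ is an aperiodic block group. To see this, let $e$ play the role of $\mathtt h$.

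- A failure of (B1) gives an element with a nontrivial cycle on states fixed by $e$. This is a counter.
- Suppose that distinct $i,j$ violate (B2) or (B3). Choose $p=pe$ with $pi\ne pj$. In the first case $pi,pj$ form a flip-flop. In the second case $p,pi,pj$ form a latch.

Let $M$ consist of $0$, $1$ and all triples $(e,x,e')$, where $e,e'\in\mathcal S$ are idempotents and $x\in e\mathcal Se'$. Multiply by $(e,x,e')(e',y,e'')=(e,xy,e'')$, and let all other products of triples be $0$. Then $M$ inherits (B1)–(B3).

Each element of $\mathcal S$ is an arbitrarily long product of elements of $\mathcal S$. Two prefixes of such a product agree, so the element has the form $xey$ with $e$ idempotent. Fix one such form for each element.

Cut $w$ into blocks of length $\ell$ and a remainder, and let block $i$ induce $x_ie_iy_i$. Each triple $(e_i,\,e_iy_ix_{i+1}e_{i+1},\,e_{i+1})$ depends on $2\ell$ letters. The state $qw$ is determined by the product of these triples, the first and last blocks, and the remainder. Branch on the boundedly many values of the last three, and apply Theorem B.2. The substitution multiplies the cost by a constant. ∎

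## C Upper bounds

### C.1 The kernel

Since $\kappa'(u)=\frac12+\frac1\pi\arcsin u$, both $\kappa$ and $\kappa'$ have nonnegative Taylor coefficients summing to $1$. The coefficients of $\kappa$ satisfy $\kappa_j=\Omega(j^{-5/2})$ for even $j\ge2$. For $v\in[0,1]$,
$$\kappa'(1-v)\ge1-\sqrt v,\qquad 1-v\le\kappa(1-v)\le1-v+v^{3/2}. \tag{7}$$

So each $u_t$, and $K$, is a power series in $z$ with nonnegative coefficients summing to $1$. This is the generating function view of compositional kernels [16]. Reducing by $z_i^2=z_i$ gives
$$K=\sum_Sa_Sz_S,\qquad z_S=\mathbb I[x_S=y_S],\qquad a_S\ge0,\qquad\sum_Sa_S=1. \tag{8}$$
A monomial $g$ on the positions $S$ has $\|g\|_K\le a_S^{-1/2}$, because $K-a_S\,g\otimes g$ is positive semidefinite.

**Lemma C.1.** Let $\epsilon=L^{-3/2}$. For every word $v$ with $|v|\le L$ and every polynomial $f$,
$$\big\|\mathbb I[x\text{ begins with }v]\cdot f\big\|_K\le\mathrm{wt}(f)\,L^{O(1+\deg f)} .$$

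*Proof.* It suffices to show that $a_{[t]\cup S}\ge L^{-O(1+|S|)}$ for all $0\le t\le L$ and all $S$.

Let $c_t$ be the constant term of $u_t$. By (1) and (7), $1-c_t\le L\epsilon^2=L^{-2}$, so $\kappa'(c_t)\ge1-1/L$. Coefficientwise, $\kappa(u_t)$ dominates $\kappa'(c_t)(u_t-c_t)$. Also $\nu_t/\nu_{t'}\ge1/3$ for all $t\le t'$. Hence every nonconstant coefficient of $u_t$ persists in all later $u_{t'}$, up to an absolute constant factor. In particular, $z_i$ has coefficient $\Omega(L^{-3})$ in $u_t$ whenever $t\ge i$.

For $t\le L$, read $u_t$ as the law of a random subset of $[t]$. Then $u_t^j$ is the law of the union of $j$ independent copies. For $j=2L^4$, this union is all of $[t]$ with probability at least $1/2$. Since $\kappa_j\ge L^{-O(1)}$, the coefficient of $z_{[t]}$ in $u_{t+1}$ is at least $L^{-O(1)}$.

So $u=u_{L+1}$ has coefficients at least $L^{-O(1)}$ at $1$, at every $z_i$, and at every $z_{[t]}$. Finally, $K^{\rm out}=\kappa(u)$, and $K^{\rm hid}$ dominates $u\kappa'(u)/(L+2)$. Both therefore dominate $\kappa_ju^j/(L+2)$ for $j\ge1$. Take $j=2|S|+2$. ∎

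### C.2 Upper bounds in Theorems 3.3 and 5.1

If the automaton has none of the three patterns, Corollary B.3 gives $\mathsf P\le(\log L)^{O(1)}$.

For row (a), apply Corollary B.3 to the set of dense states, which is closed under transitions. Only polynomially many words of length at most $L$ lead to states that are not dense. Indeed, such a word splits into boundedly many loops and single letters, and each loop is determined by its base state and its length.

For $x\in\Sigma^L$, let $v(x)$ be the shortest prefix that reaches a dense state, or $x$ itself if there is none. There are polynomially many such prefixes, and every $x$ begins with exactly one of them. For each such $v$, take a polynomial $f_v$ of polylogarithmic cost that separates the continuations of $v$. Then
$$\sum_v\mathbb I[x\text{ begins with }v]\,f_v$$
separates $\chi$. By Lemma C.1 it has quasi-polynomial norm.

Suppose now only that there is no counter. The semigroup $\mathcal S$ from Corollary B.3, formed on all states, then satisfies (B1). By [6], the indicator of a language recognized by a finite monoid satisfying (B1) is approximated within $1/3$ on length $n$ by a polynomial of degree $\tilde O(\sqrt n)$. Apply this to the blocks and branch on the remainder. We get a bounded separating polynomial of degree $k=\tilde O(\sqrt L)$.

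Expand this polynomial in the monomials that avoid one fixed letter. Each coefficient is an alternating sum of at most $2^k$ values, so the weight is $L^{O(k)}$. Hence $\mathsf P=\tilde O(\sqrt L)$.

For every language, the truth table gives $\mathsf P=O(L)$. Lemma C.1 converts these two bounds into rows (b) and (c). ∎

### C.3 Comparison of $\mathsf C$ and $\mathsf P$

A monomial of degree $k\ge1$ is $(2/\sqrt3)^k$ times a product of $k$ coordinates of $\bar x$. By polarization, it is a combination of $2^k$ ridge functions $\langle\mathbf w,\bar x\rangle^k$ with unit $\mathbf w$ and coefficients $2^{O(k)}$. Constants come from a coordinate that equals $1/2$. There are $L^{O(k)}$ monomials of degree at most $k$. This gives $\log\mathsf C=O((1+\mathsf P)\log L)$.

Conversely, let $F$ separate $\chi$, and let $C$ be $p$ times the largest complexity of its activations. A unit linear form is bounded by $\sqrt L$ and has weight at most $|\Sigma|\sqrt L\le\rho$. Truncating every $\Phi_i$ at degree $k$ therefore changes $F$ by at most $CL^{-k/2}$, and leaves a polynomial of weight at most $C$. Take $k=\lceil\log_2C\rceil+1$ and double the result. This gives $\mathsf P=O(\log\mathsf C)$. ∎

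### C.4 Proof of Proposition 3.2

Part 1 is the standard bound $\mathsf N_\epsilon^2/(2\eta T)+\eta/2$ for SGD on a convex $1$-Lipschitz loss.

For part 2, take the minimizer in (2). By Cauchy–Schwarz, $\mathbb E\chi f\le\|f\|_K/\mathsf N_\epsilon$. Each SGD step increases the norm by at most $\eta$.

For part 3 we use the conditioning argument of [1, 4]. Fix two words, and apply Gram–Schmidt to their hidden states in time order. This gives $O(L)$ orthonormal vectors $\mathbf v_i$, each determined by $\mathbf A$ and $\mathbf W\mathbf v_1,\dots,\mathbf W\mathbf v_{i-1}$. So $\mathbf G=[\mathbf W\mathbf v_1,\mathbf W\mathbf v_2,\dots,\mathbf A]$ has independent $N(0,2/m)$ entries. Every preactivation equals $\mathbf G\theta$, where $\theta$ lists the coordinates of $(\mathbf h^{(t-1)},\mathbf x^{(t)})$.

By Bernstein's inequality and a net, with failure probability $e^{O(L\log(1/\zeta))-\Omega(m\zeta^2)}$, all unit vectors $\theta,\theta'$ satisfy
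$$|\langle\mathsf{ReLU}(\mathbf G\theta),\mathsf{ReLU}(\mathbf G\theta')\rangle-\kappa(\langle\theta,\theta'\rangle)|\le\zeta .$$
For $\zeta\le L^{-2}$, the squared norms then have relative error $O(L\zeta)$. As $\kappa$ is $1$-Lipschitz, each step of (1) adds error $O(L\zeta)$. So the empirical kernel $\langle\mathbf h^{(L+1)}(x),\mathbf h^{(L+1)}(y)\rangle/\nu_{L+1}$ is within $O(L^2\zeta)$ of $K^{\rm out}$.

Choose $\zeta$ so that this error is at most $\mathsf N_\epsilon^{-2}/2$, and take a union bound over the $|\Sigma|^{2L}$ pairs. By (2), the empirical kernel has a separator of norm at most $\sqrt2\,\mathsf N_\epsilon$. Now apply the SGD bound to that kernel. ∎

## D Lower bounds

For a signed measure $\mu$, write $\|\mu\|$ for its total variation norm and $\mu(g)=\sum_x\mu(x)g(x)$. If $\|\mu\|=1$, then
$$\sum_{x,y}\mu(x)\mu(y)\,\mathbb I[x_S=y_S]=\sum_v\mu(x_S=v)^2\le\max_v|\mu(x_S=v)|. \tag{9}$$

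### D.1 Counters

Take a prefix that reaches $p_0$ and a suffix that distinguishes $p_0$ from $p_1$. Between them place $n$ blocks, each equal to $\mathtt h$ or $\mathtt g$. If $j$ blocks equal $\mathtt g$, the label is a nonconstant function $\chi_0(j\bmod k)$. Let $\bar\chi_0$ be its mean over $\mathbb Z_k$.

Give such a word the mass $\mu=2^{-n}(\chi_0(j)-\bar\chi_0)$. Then $\mu$ has the sign of the label, and $\|\mu\|=\Theta(1)$.

The function $\chi_0(j)-\bar\chi_0$ is a combination of the characters $\omega^j$ with $\omega^k=1$ and $\omega\ne1$. A monomial $g$ of any degree factors over the blocks. For a fixed character, each block contributes a factor of modulus at most $\max\{1,|1+\omega|\}/2<1$. Hence $|\mu(g)|\le e^{-\Omega(n)}$.

So every separating polynomial has weight $e^{\Omega(L)}$. By (2), (8) and (9), also $\mathsf N_\epsilon\ge e^{\Omega(L)}$. ∎

### D.2 Flip-flops and latches against polynomials

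Call $X\subseteq\Sigma^\ell$ *$k$-close* to a word $e\in\Sigma^\ell$ if $|g(e)|\le\frac32\max_X|g|$ for all polynomials $g$ of degree at most $k$. The next lemma is Beigel's argument [10].

**Lemma D.1.** Let $X_1,\dots,X_N$ be $k$-close to $e$. Suppose that $\deg f\le k$ and that
$$(-1)^jf(w_1\cdots w_je^{N-j})\ge1\quad\text{for all }0\le j\le N\text{ and }w_i\in X_i .$$
Then $\mathrm{wt}(f)\ge4^N$.

*Proof.* Suppose that $w_1,\dots,w_j$ have been chosen. Put $g(w)=(-1)^{j+1}f(w_1\cdots w_jwe^{N-j-1})$, $V=-g(e)$ and $V'=\max_{X_{j+1}}g$. Applying closeness to $g-V'/2$ gives $V+V'/2\le3V'/4$. So some $w_{j+1}$ multiplies $|f|$ by at least $4$. ∎

For $|\mathtt s|=|\mathtt h|$ and $J=6k^2$, the set $\{\mathtt h,\mathtt s\}^J\setminus\{\mathtt h^J\}$ is $k$-close to $\mathtt h^J$. To see this, let $|g|\le1$ on the set. Symmetrization [9] gives a univariate polynomial of degree at most $k$ that equals $g(\mathtt h^J)$ at $0$ and is bounded by $1$ on $\{1,\dots,J\}$. By Markov's inequality for derivatives, its maximum modulus $A$ on $[0,J]$ satisfies $A\le1+2k^2A/J$. So $A\le3/2$.

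Fix a suffix $y$ that distinguishes $p$ from $p'$. Consider a window whose length $n$ is a multiple of $|\mathtt h|$, followed by $y$.

- For a flip-flop, enter the window at $p$ and fill the blocks from left to right, using $\mathtt s$ and $\mathtt r$ alternately.
- For a latch, enter at $q$ and fill the blocks from right to left. Begin with whichever of $\mathtt r,\mathtt s$ changes the label.

Leftover space is filled with $\mathtt h$. In both cases the label alternates. By Lemma D.1, a separator of degree at most $k$ on the window has weight at least
$$4^{\lfloor n/(6k^2|\mathtt h|)\rfloor}. \tag{10}$$
Taking $n=L-O(1)$ and $k=\lceil n^{1/3}\rceil$ gives $\mathsf P=\Omega(L^{1/3})$. This completes the proof of Theorem 5.1.

### D.3 From polynomials to the RNN

Let $q$ be dense. Choose a word $v$ that leads to a state with distinct loops $\ell_0,\ell_1$ of the same length $d$. Choose $v'$ leading from that state to $q$, and fix a suffix $y$. Let $W_k\in[1,\infty]$ be the least weight of a polynomial of degree at most $k$ that separates $w\mapsto\chi(vv'wy)$ on $\Sigma^n$.

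**Lemma D.2.** There is a constant $c>0$ with the following property. Let $L=|vv'y|+Jd+n$ for an integer $J$, and let $D=\lfloor L^{1/3}\rfloor$. If $2\le\lambda\le cD/n$, then for all $k$ and $\epsilon$,
$$\mathsf N_\epsilon(L)^{-2}\le W_k^{-1}+\lambda^{-k}+e^{-D/8}.$$

*Proof.* By the minimax theorem, there is a signed measure $\mu$ on $\Sigma^n$ that has the sign of the label, has $\|\mu\|=1$, and satisfies $|\mu(g)|\le1/W_k$ for all monomials of degree at most $k$. In (2), use the words
$$v\,\ell_{b_1}\cdots\ell_{b_J}\,v'\,w\,y,$$
where $b$ is uniform in $\{0,1\}^J$ and $w\sim|\mu|$ is independent of $b$.

Fix the bit strings $b,b'$ of two independent samples. Except with probability $e^{-D/8}$, they differ in at least $D/4$ of their last $D$ places. Assume that they do.

Now $K$ is a power series, with nonnegative coefficients, in the variables $z_t$ of the window $w$. We show that its value is at most $1$ when all these variables are set to $\lambda$. The terms involving more than $k$ variables then have total mass at most $\lambda^{-k}$, and (9) finishes the proof.

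It suffices to show that every $u_t$ stays at most $1$ under this substitution. Let $I$ be the interval from the start of the last $D$ loops to the end of the window. Then $|I|=O(D)$, and $\epsilon^2/\nu_{t-1}\le1/(t-1)\le2/L$ for $t\in I$. For a small constant $\gamma>0$, put
$$\sigma_t=\min\{\gamma D,\ \nu_t(1-u_t)/\epsilon^2\}.$$
Equation (1) says that
$$\nu_t(1-u_t)=\nu_{t-1}(1-\kappa(u_{t-1}))+\tfrac34\epsilon^2(1-z_t).$$
Suppose that $\sigma_{t-1}\ge0$. Using (7), the monotonicity of $\kappa$, and $(\gamma D)^{3/2}\sqrt{2/L}\le2\gamma^{3/2}$, we get
$$\sigma_t\ge\min\big\{\gamma D,\ \sigma_{t-1}-2\gamma^{3/2}+\tfrac34(1-z_t)\big\}\qquad(t\in I).$$

Choose $\gamma\le3/16$ so small that $2\gamma^{3/2}|I|\le\gamma D/2$. Before the window, $z_t\in\{0,1\}$ and $\sigma_t\ge0$. At least $D/4$ positions of $I$ there have $z_t=0$, and their total gain is at least $\gamma D$. So throughout the window,
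$$\sigma_t\ge\gamma D-\gamma D/2-\lambda n .$$
This is nonnegative for $c=\gamma/2$. After the window $z_t=1$, and $u_t\le1$ persists. ∎

The state $p$ of a flip-flop is dense, because it has the loops $\mathtt h\ne\mathtt r$. So Lemma D.2 applies to flip-flops and to dense latches.

Let $L\equiv|vv'y|\pmod d$ and $\lambda=2$. Let $n$ be the largest multiple of $d|\mathtt h|$ not exceeding $cD/2$, and let $k=\lceil n^{1/3}\rceil$. With (10), the lemma gives $\log\mathsf N_\epsilon=\Omega(L^{1/9})$. This completes the proof of Theorem 3.3. ∎

## E Proof of Theorem 3.4

The automaton of $\Lambda_3$ has states $0,1,2$ and a sink. State $0$ is initial and accepting. The letter $c$ fixes every state, $a$ acts by $0\mapsto1\mapsto2$, and $b$ acts by $1\mapsto2\mapsto0$. The remaining transitions go to the sink.

Away from the sink, each word acts as a restriction of a rotation of $\mathbb Z_3$, and only words in $c^*$ are defined everywhere. So no word has a nontrivial cycle, and states merge only in the sink. Hence none of the patterns occurs.

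**Upper bound.** Apply Appendix A to these partial maps. No two distinct arrows are parallel, so Step 3 adds nothing. For $r=3$ we have $E=R=\mathbb R$, and no layer is needed. Each of $r=2$ and $r=1$ adds one layer. By (3), the separator $1-2G_{00}$ has degree $O(\log L)$ and weight $L^{O(\log L)}$. Now apply Lemma C.1.

**Lower bound.** Multiply signed measures on words by concatenation. Write $\mu\equiv_j\mu'$ if they agree on all polynomials of degree at most $j$.

We use one rule repeatedly. If $\mu\equiv_{j-1}0$, then modulo $\equiv_j$ the other factors in a product containing $\mu$ matter only through their lengths and total masses.

**Lemma E.1.** For each $k\ge2$ there is $n\le k^{O(k)}$ with the following property. For all $p,q\in\{0,1,2\}$, there is a signed measure $T_{pq}$ on the length-$n$ words leading from $p$ to $q$ such that $T_{pq}\equiv_kc^n$ and $\|T_{pq}\|\le3/2$.

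*Proof.* We achieve $T_{pq}\equiv_jc^n$ for $j=0,\dots,k$ in turn, with norms at most $1+j/(8k^3)$. We always take $T_{pp}=c^n$. For $j=0$, use a word $w_{pq}$ of length $2$ from $p$ to $q$.

Suppose stage $j-1$ is done, and fix $p$. Put $\xi_x=(T_{px}-c^n)c^{n+1}$ and $\zeta_x=c^{n+1}(T_{xp}-c^n)$. For a transition $x\to x'$ on a letter $d$, the measure $\ell(x,d)=T_{px}\,d\,T_{x'p}$ has mass one and is supported on loops at $p$. It satisfies
$$\ell(x,d)\equiv_jc^ndc^n+\xi_x+\zeta_{x'} .$$

Work modulo $\equiv_j$ and the span of the differences $\ell(x,d)-\ell(y,d)$. The letter $c$ gives $\zeta_x-\zeta_y=\xi_y-\xi_x$. The letters $a$ and $b$ then give
$$\xi_0-\xi_1=\xi_1-\xi_2=\xi_2-\xi_0 .$$
These three terms sum to zero, so each vanishes. Since $\xi_p=0$, we obtain
$$\xi_q\equiv_j\sum_i\lambda_i(\ell_i-\ell_i').$$
Here $\sum_i|\lambda_i|$ is bounded by an absolute constant, and each pair $\ell_i\equiv_{j-1}\ell_i'$ has the form $\ell(x,d),\ell(y,d)$.

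Take $N$ consecutive frames of length $2n+1$. Let $\mu^{(h)}$ denote $\mu$ placed in frame $h$, with $c$ everywhere else. By telescoping, $\ell_i^N-\ell_i'^N\equiv_j\sum_h(\ell_i-\ell_i')^{(h)}$. Therefore
$$T'_{pq}=\frac1N\sum_h(T_{pq}c^{n+1})^{(h)}\,cc-\frac1N\sum_i\lambda_i(\ell_i^N-\ell_i'^N)\,w_{pq}$$
is supported on words from $p$ to $q$. It satisfies $T'_{pq}\equiv_jc^{n'}$, where $n'=N(2n+1)+2$.

It remains to control the norm. Each $\ell$ above can be written as $(1+\tau)\ell_+-\tau\ell_-$, where $\ell_\pm$ are probability measures on loops at $p$ and $0\le\tau\le1/(4k^2)$. Modulo $\equiv_k$, the measure $((1-\theta)\ell_++\theta\ell_-)^N$ is a polynomial of degree at most $k$ in $\theta$.

By Markov's inequality, a polynomial of degree at most $k$ that is bounded by $1$ on $[0,1]$ is bounded by $2$ at $-\tau$. By duality, evaluation at $-\tau$ is a signed combination of evaluations in $[0,1]$, of total weight at most $2$. So we may replace each $\ell^N$ by an $\equiv_k$-equivalent measure on loops at $p$ of norm at most $2$.

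After this replacement, $\|T'_{pq}\|\le\|T_{pq}\|+O(1/N)$. Taking $N$ to be a large constant times $k^3$ completes the induction, with final length $k^{O(k)}$. ∎

By Lemma E.1, the words from $0$ to $1$ form a set that is $k$-close to the all-$c$ word, and so do the words from $1$ to $0$. State $0$ is dense, with the loops $ccc$ and $aab$.

Apply Lemma D.2 with $v,v',y$ empty, a window of length $n=\Theta(L^{1/6})$ with $n\equiv L\pmod3$, and $\lambda=\Theta(L^{1/6})$. Choose $k=\Theta(\log L/\log\log L)$ so that the length in Lemma E.1 is at most $\sqrt n$. Alternating between the two sets of words, Lemma D.1 gives $W_k\ge4^{\lfloor\sqrt n\rfloor}$. Hence $\mathsf N_\epsilon\ge L^{\Omega(k)}$ for every $\epsilon$. ∎
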